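# A packing formula for the smallest outer approximation of a Lipschitz optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hemisphere method for Lipschitz optimization stops when a polytope of cutting planes fits into a ball. We determine how small such a polytope can be if cuts may be combined. Up to factors depending only on the dimension, its least numbers of vertices and of faces both equal the packing number $\nu$ of a family of caps. On a polygon, a similar packing number gives the least number of function values that certify an approximate minimum, even when the Lipschitz constant is exact. We also give an algorithm that reaches the corresponding accuracy $\varepsilon$ with $O(\nu\ln^3(1/\varepsilon))$ evaluations in the plane and $O(\nu\varepsilon^{-\theta_n})$ in dimension $n\ge3$. The exponent $\theta_n$ is explicit, and it is optimal when the feasible set is a polytope.

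**Keywords:** Global Optimization, Lipschitz Optimization, Outer Approximation, Certificate, Packing Number.

## 1 Introduction

We study the minimization of an $L$-Lipschitz function $f$ over a convex body $D$ in the Euclidean space $\mathbb R^n$. Following Thach and Tuy (1987), Yamada, Tanaka and Tanino (2008) lift this problem to a hemisphere of radius $r$, where each value of $f$ gives a linear cut. Their algorithm OA stops when all vertices of the current polytope have norm at most $r+\tau$, and they prove that this happens for every $\tau>0$. We ask how small a polytope passing this test can be, and how many evaluations an algorithm needs in comparison with that size.

The closest earlier results concern the integral $I_\varepsilon=L^n\int_D(f-\min_Df+\varepsilon)^{-n}dx$. Hansen, Jaumard and Lu (1991) related it to the cost of certifying an $\varepsilon$-optimal point for $n=1$. Bachoc, Cesari and Gerchinovitz (2021) showed that $O(I_\varepsilon)$ evaluations suffice in every dimension. They also gave a lower bound, from which Zhao (2026) removed a logarithm. For $n\ge2$, these lower bounds require the slopes of $f$ to stay away from $L$, at least near the minimizers, and they fail otherwise. We impose no such condition and prove the following.

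1. If cuts may be combined, the smallest polytope passing the test has $\Theta(\nu_\tau)$ vertices and faces, where $\nu_\tau$ counts disjoint caps (Theorem 3.1).
2. On a polygon with $m$ sides, the least number $N_\varepsilon$ of exclusion discs in a certificate satisfies $(\mu_\varepsilon-m)/2\le N_\varepsilon\le54\mu_\varepsilon$, where $\mu_\varepsilon$ counts disjoint discs (Theorem 3.2).
3. Let $\varepsilon^2=L^2(2r\tau+\tau^2)$. An $\varepsilon$-optimal point can be found and certified with $O(\nu_\tau\ln^3(1/\varepsilon))$ evaluations if $n=2$, and $O(\nu_\tau\varepsilon^{-\theta_n})$ if $n\ge3$, where
$$\theta_n:=\max_{k=0,\dots,n-1}\frac{k(n-1-k)}{2n-2-k}.$$
If $D$ is a polytope, the factor $\varepsilon^{-\theta_n}$ is optimal up to a constant, even for randomized algorithms (Theorems 4.1 and 4.2). For $n=3,4,5,6$, the exponents are $1/3,\ 1/2,\ 2/3,\ 6/7$.

Viewing nested polytopes as hitting sets is standard (Brönnimann and Goodrich (1995)), and Arya and Mount (2023) bound their size by packings of Macbeath regions. The nets of Matoušek, Seidel and Welzl (1990) already show that a covering number of discs is comparable to its linear programming relaxation. Theorem 3.2 gives a geometric formula instead. Other borrowed tools are credited where they occur.

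Section 2 defines the polytopes, and section 3 proves the packing formulas. Section 4 formulates the algorithm and proves the upper and lower bounds.

We write $B(x,R)$ for a closed ball, $V(P)$ for the vertex set of $P$, and $a_+:=\max\{a,0\}$. The map $\pi:\mathbb R^{n+1}\to\mathbb R^n$ deletes the last coordinate. Constants $C_n$ depend only on $n$. Constants $C$, and those in $O(\cdot)$, may also depend on $D$ and $r$, but never on $f$, $\varepsilon$ or $\tau$. Their values may change between occurrences.

## 2 A Lipschitz Optimization Problem and Its Terminal Polytopes

Let $n\ge2$. After dividing the objective function by $L$, the problem is
$$\text{(LOP)}\quad\text{minimize } f(x)\quad\text{subject to } x\in D,$$
under the following assumptions.

(A1) $D\subset\mathbb R^n$ is compact and convex, and $0\in\operatorname{int}D$.

(A2) $D\subset B(0,r/2)$.

(A3) $f$ is 1-Lipschitz on $X:=B(0,r)$ and can be evaluated there.

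Let $f^*:=\min_Df$, and let $\hat x:=(x,\sqrt{r^2-\|x\|^2})$ for $x\in X$. The cut of algorithm OA at $c\in X$, with incumbent value $\alpha\ge f^*$, is $\ell(u,c,\alpha)\le0$, where $\ell(u,c,\alpha):=\langle\hat c,u\rangle-r^2+\frac12(f(c)-\alpha)_+^2$. Equivalently,
$$2\ell(u,c,\alpha)=(f(c)-\alpha)_+^2-\|u-\hat c\|^2+\|u\|^2-r^2.\tag{1}$$
The strongest cuts define the compact convex set
$$K:=\{u\in D\times[0,r]:\ \ell(u,c,f^*)\le0\ \text{ for all }c\in X\}.$$
We call a polytope $P$ *$\tau$-terminal* if $K\subset P\subset B(0,r+\tau)$. The last polytope of algorithm OA is $\tau$-terminal, whatever rule selects the evaluation points. The definition also allows inequalities obtained by combining cuts.

We use a form of the relief indicator of Thach and Tuy (1990):
$$t(y):=\Big(\max_{c\in X}\big\{(f(c)-f^*)_+^2-\|c-y\|^2\big\}\Big)^{1/2},\qquad y\in D.$$
It vanishes at every minimizer. We also use the identity
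$$\sum_j\lambda_j\|v_j-x\|^2=\sum_j\lambda_j\|v_j-y\|^2+\|y-x\|^2,\tag{2}$$
valid for every $x$ and every convex combination $y=\sum_j\lambda_jv_j$.

**Lemma 2.1** *We have $\emptyset\ne K\subset B(0,r)$. If $P$ is $\tau$-terminal and $\varepsilon=\sqrt{2r\tau+\tau^2}$, then*
$$\operatorname{dist}(y,\pi(V(P)))\le2t(y)+\varepsilon\quad\text{for all }y\in D.$$

*Proof.* A point $u\in D\times[0,r]$ with $\|u\|>r$ violates the cut with $\hat c=ru/\|u\|$. Hence $K\subset B(0,r)$.

Suppose that $t(y)^2\le r^2-\|y\|^2$, as is the case at a minimizer. By (1), the point $u:=(y,\sqrt{r^2-\|y\|^2-t(y)^2})$ lies in $K$. Write it as a convex combination of $V(P)$ and apply (2) with $x=0$. Some vertex $v$ then satisfies
$$\|v-u\|^2\le(r+\tau)^2-\|u\|^2=t(y)^2+\varepsilon^2.$$
In the remaining case $t(y)^2>3r^2/4$, and the distance is at most $3r/2+\tau\le2t(y)+\varepsilon$. □

Thus $\varepsilon$ is the precision with which the vertices locate the minimizers.

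## 3 The Smallest Terminal Polytope

In this section, we express the size of the best polytope, and then of the best certificate, by packing numbers.

### 3.1 Disjoint Caps

A *cap* is the intersection of $B(0,r+\tau)$ with a closed half-space. For $\tau>0$, let $\nu_\tau$ be the largest number of pairwise disjoint caps that all meet $K$. It is finite because $K\subset B(0,r)$.

We need two known facts. The first is the usual greedy argument for balls.

**Lemma 3.1** *Consider a family of closed balls in $\mathbb R^n$, or of proper geodesic balls in an $n$-sphere, with radii bounded away from zero. Suppose that at most $\nu$ of them are pairwise disjoint. Then some set of at most $7^n\nu$ points meets all their interiors. In $\mathbb R^2$, some set of at most $9\nu$ points meets all the discs.*

*Proof.* Let $\delta$ be the infimum of the radii, and choose a member of radius less than $1.1\delta$, with center $x$. Every member meeting it contains a ball of radius $\delta$ centered within $2.1\delta$ of $x$. A maximal $\delta$-separated subset of $B(x,3\delta)$ meets the interiors of these balls, and by comparison of volumes it has at most $7^n$ points. In $\mathbb R^2$, we can instead use the centers of nine squares of side $\sqrt2\delta$ covering $B(x,2.1\delta)$.

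Delete all members meeting the chosen one, and repeat. The chosen members are disjoint, so there are at most $\nu$ rounds. □

**Lemma 3.2** (Bern, Eppstein and Gilbert (1994)) *Every finite set $Z\subset\mathbb R^n$ is contained in a set that has a Delaunay triangulation with at most $C_n|Z|$ simplices.*

**Theorem 3.1** *Let $\tau>0$. Every $\tau$-terminal polytope has at least $\nu_\tau$ vertices. Conversely, some $\tau$-terminal polytope $P$ has at most $C_n\nu_\tau$ faces of all dimensions. Moreover, there is a set $F\subset X$ with $|F|\le C_n\nu_\tau$ such that*
$$P(F):=\{u\in D\times[0,r]:\ \ell(u,c,f^*)\le0,\ c\in F\}\subset P.$$

*Proof.* A half-space that meets $K$ contains a vertex of any terminal polytope, and this vertex belongs to the corresponding cap. Disjoint caps therefore give distinct vertices.

For each unit vector $a$, consider the cap defined by $\langle a,u\rangle\ge\max_K\langle a,\cdot\rangle$. Its trace on the sphere $\Sigma$ of radius $r+\tau$ is a proper geodesic ball, and these balls have radii bounded away from zero. If two caps meet, so do their traces: follow a line orthogonal to both normals from a common point.

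Lemma 3.1 now gives $Z\subset\Sigma$ with $|Z|\le7^n\nu_\tau$ and $\max_Z\langle a,\cdot\rangle>\max_K\langle a,\cdot\rangle$ for all $a$. Hence $K\subset\operatorname{int}\operatorname{co}Z$.

Project $Z$ stereographically from a point $p\in\Sigma\setminus Z$, and enlarge the image to a set $Z'$ by Lemma 3.2. Let $P$ be the convex hull of $p$ and the preimage of $Z'$. Then $P$ is terminal and $K\subset\operatorname{int}P$. The faces of $P$ not containing $p$ correspond to the faces of the Delaunay subdivision of $Z'$ (Brown (1979)). Those containing $p$ correspond to the faces of $\operatorname{co}Z'$. Both kinds are subdivided by the triangulation, so $P$ has at most $C_n\nu_\tau$ faces.

Finally, let $H$ be the closed outer half-space of a facet of $P$. The compact convex sets $H\cap P(\{c\})$, $c\in X$, have the intersection $H\cap K=\emptyset$. By Helly's theorem, at most $n+2$ of them already have empty intersection. We collect their points $c$, over all facets, into $F$. □

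In the plane, the original cuts suffice.

**Corollary 3.1** *If $D$ is a polygon with $m$ sides, the least $|F|$ for which $P(F)$ is $\tau$-terminal lies between $\nu_\tau/2-m$ and $C_2\nu_\tau$.*

*Proof.* The polytope $P(F)\subset\mathbb R^3$ is defined by $|F|+m+2$ inequalities. By Euler's formula, it has at most $2(|F|+m)$ vertices. Both bounds now follow from Theorem 3.1. □

### 3.2 Arbitrary Certificates

The least 1-Lipschitz interpolant of the values on a finite set $F\subset D$ is $\max_{c\in F}(f(c)-\|\cdot-c\|)$. Hence these values prove that their minimum $\alpha$ is $\varepsilon$-optimal exactly when the balls $B(c,f(c)-\alpha+\varepsilon)$ cover $D$.

Put $\rho:=f-f^*+\varepsilon$, where $\varepsilon>0$. Let $N_\varepsilon$ be the least number of *exclusion balls* $B(c,\rho(c))$, $c\in D$, that cover $D$. The shortest certificate then has $N_\varepsilon$ or $N_\varepsilon+1$ values.

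For $x\in\mathbb R^n$, we define $\bar\rho(x)>0$ by
$$\bar\rho(x)^2:=\min_{y\in D}\max_{c\in D}\big\{\|x-y\|^2-\|c-y\|^2+\rho(c)^2\big\}.\tag{3}$$
Taking $c=y$ gives $\bar\rho(x)\ge\max\{\varepsilon,\operatorname{dist}(x,D)\}$. So the largest number $\mu_\varepsilon$ of pairwise disjoint balls $B(x,\bar\rho(x))$ is finite.

**Theorem 3.2** *We have $N_\varepsilon\le C_n\mu_\varepsilon$. If $D$ is a polytope with $m$ facets, then $\mu_\varepsilon\le C_n(N_\varepsilon+m)^{\lceil n/2\rceil}$. If in addition $n=2$, then*
$$\frac{\mu_\varepsilon-m}{2}\le N_\varepsilon\le54\,\mu_\varepsilon.$$

*Proof.* Let $F$ be the set of centers of an optimal cover. Divide $D$ according to which $c\in F$ maximizes $\rho(c)^2-\|y-c\|^2$. This is a power diagram (Aurenhammer (1987)), and each cell lies in its own exclusion ball. For large $M$, the cells are projections of lower faces of
$$\Big\{(y,\zeta):y\in D,\ \max_{c\in F}\big(\rho(c)^2-\|c\|^2+2\langle c,y\rangle\big)\le\zeta\le M\Big\}.$$
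This polytope has at most $N_\varepsilon+m+1$ facets. By the upper bound theorem, the diagram has at most $C_n(N_\varepsilon+m)^{\lceil n/2\rceil}$ vertices. For $n=2$, Euler's formula gives $2N_\varepsilon+m-2$, after discarding the $m$ top vertices.

Given $x$, let $y$ attain the minimum in (3). Write $y=\sum\lambda_jv_j$, using the vertices of a cell with center $c$. Applying (2) twice, we obtain
$$\sum_j\lambda_j\|v_j-x\|^2\le\|x-y\|^2-\|c-y\|^2+\rho(c)^2\le\bar\rho(x)^2.$$
Thus every ball $B(x,\bar\rho(x))$ contains a vertex of the diagram. This proves the upper bounds on $\mu_\varepsilon$.

Conversely, let $Z$ be a finite set meeting all these balls. Then
$$\operatorname{dist}(x,Z)^2-\|x-y\|^2\le\max_{c\in D}\{\rho(c)^2-\|c-y\|^2\}\qquad(x\in\mathbb R^n,\ y\in D).\tag{4}$$
If $y\notin\operatorname{co}Z$, the left side tends to infinity as $x$ moves from $y$ along a separating normal. Hence $D\subset\operatorname{co}Z$.

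Let $B(x,R)$ be the circumscribed ball of a Delaunay simplex of $Z$, so that $R=\operatorname{dist}(x,Z)$. The functions
$$a_c(y):=\rho(c)^2-\|c-y\|^2-R^2+\|x-y\|^2$$
are affine, and $\max_ca_c\ge0$ on $D$ by (4). For $\eta>0$, apply Helly's theorem to the sets $\{y\in D:a_c(y)\le-\eta\}$. It gives $n+1$ centers with $\max_ia_{c_i}>-\eta$ on $D$. Letting $\eta\to0$ and using compactness, we obtain $n+1$ centers with $\max_ia_{c_i}\ge0$ on $D$. Their exclusion balls cover $B(x,R)\cap D$.

Consequently, $N_\varepsilon$ is at most $n+1$ times the number of Delaunay simplices. Lemmas 3.1 and 3.2 make this number at most $C_n\mu_\varepsilon$. In the plane, we take $|Z|\le9\mu_\varepsilon$, and there are at most $2|Z|$ triangles. □

The next result shows how to correct $I_\varepsilon$. On a fixed polygon, the corrected integral gives $N_\varepsilon$ within a logarithm for every $f$.

**Corollary 3.2** *Let $0<\varepsilon\le r$ and $J_\varepsilon:=\int_X\bar\rho^{-n}dx$. Then $C_n^{-1}\mu_\varepsilon\le J_\varepsilon\le C_n\mu_\varepsilon\ln(2r/\varepsilon)$.*

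*Proof.* By (3), $\bar\rho$ is a minimum of functions $(\|x-y\|^2+h^2)^{1/2}$, so it is 1-Lipschitz. A ball $B(x,\bar\rho(x))$ of radius at most $r/4$ lies in $X$ and contributes at least $C_n^{-1}$ to $J_\varepsilon$. A larger one contains a ball of radius $r/4$ inside $X$, so a packing has at most $4^n$ of these. Also $\bar\rho\le3r$ on $X$, whence $J_\varepsilon\ge C_n^{-1}$. This gives the first inequality.

For the second, take $Z$ from Lemma 3.1 and integrate $\bar\rho(x)^{-n}\le\sum_{z\in Z}\max\{\varepsilon,\|x-z\|\}^{-n}$. □

## 4 A Successive Approximation Method

The constructions above use full knowledge of $f$. In this section, $D$ is known, but $f$ is available only through its values. We count evaluations only. Let $0<\varepsilon\le1/2$, $\tau:=\sqrt{r^2+\varepsilon^2}-r$ and $d:=n-1$.

### 4.1 Cutting Planes

The following search allows us to choose cuts without knowing $f^*$.

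**Lemma 4.1** (Bienstock et al. (1991); Dallant et al. (2023), Theorem 8) *By reading fewer than $2\max\{M_1,M_2\}$ entries of a real $M_1\times M_2$ matrix, one can find $\lambda$ such that every row has an entry at least $\lambda$ and every column has an entry at most $\lambda$.*

The cited theorem concerns square matrices. The general case follows by repeating rows or columns.

Let $U\subset D$ be a convex body of diameter at most $s\le1$. As in the method of Tarasov, Khachiyan and Erlikh (1988), we use its largest inscribed ellipsoid. By John's theorem,
$$y+AB(0,1)\subset U\subset y+nAB(0,1).$$
We choose orthonormal coordinates in which $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n$. Put
$$b:=(a_1\cdots a_d)^{1/d},\qquad M:=\prod_{i\le d}\max\{1,a_i/b\}=\prod_{i\le d}\max\{1,b/a_i\}.$$
Then $a_n\le b\le s/2$. The *$\delta$-cells* of a set are its nonempty intersections with the closed cubes, of diameter $\delta$, of a coordinate grid. A subset of $U$ has at most $C\prod_{i\le n}\max\{1,a_i/\delta\}$ of them.

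Fix a finite $1/(4n)$-net $W$ of the unit sphere, and let
$$U_w:=\{x\in U:\langle w,A^{-1}(x-y)\rangle\ge1/2\},\qquad w\in W,$$
$$T:=\{bz/\sqrt n:\ z\in\mathbb Z^n,\ \|z\|_\infty\in\{0,1,2,4,8,\dots\},\ |z_i|\le16\sqrt n\,b/a_i\}.$$
For each $w$, we form a matrix whose rows are the $b$-cells $E$ of $U_w$ and whose columns are the vectors $p\in T$. Choose $x_E\in E$, and let $q$ be the point of $X$ nearest to $x_E+p$. The entry is
$$f(q)-\max_{x\in E}\|x-q\|.$$
Let $\lambda_w$ be given by Lemma 4.1. Each entry is a lower bound for $f$ on its cell, so $f\ge\lambda_w$ on $U_w$.

**Lemma 4.2** *Computing all $\lambda_w$ takes at most $CM(1+\ln(a_d/a_n))$ evaluations. If $t(y)\ge K_0s$, where $K_0:=7+2\sqrt r$, then $\max_w\lambda_w>f^*+s^2$.*

*Proof.* Each matrix has at most $CM$ rows. Put $N_i:=\max\{1,16\sqrt n\,b/a_i\}$. If an admissible $z$ has $|z_i|=\|z\|_\infty=2^j$, then $N_n\ge N_i\ge2^j$. So there are at most $C\prod_{i\le d}\min\{2^j,N_i\}$ admissible vectors of this norm. The terms with $2^j\le N_d$ sum to at most $CM$. There are at most $1+\log_2(a_d/a_n)$ further terms, each at most $CM$. This proves the first assertion.

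Let $c$ attain $t(y)\ge K_0s$, and put $R:=f(c)-f^*$ and $l:=\|c-y\|$. Then
$$K_0s\le R\le2r,\qquad R-l\ge K_0^2s^2/(2R).\tag{5}$$
We have $f(q)\ge f^*+R-\|q-c\|$, and projection onto $X$ does not increase distances. It therefore suffices to find $w$ and $p$ such that, for all cells $E$ of $U_w$ and all $x\in E$,
$$S:=\|x_E+p-x\|+\|c-x_E-p\|<R-s^2.\tag{6}$$
Indeed, the whole column $p$ then exceeds $f^*+s^2$, and so does $\lambda_w$.

If $l<R/2$, then $p=0$ gives $S\le2s+R/2<R-s^2$.

Otherwise, let $v:=(c-y)/l$, and choose $w$ within $1/(4n)$ of $Av/\|Av\|$. Then
$$\langle v,x-y\rangle\ge\|Av\|/4\quad\text{for }x\in U_w.$$
Put $h_0:=\min\{l/2,\,16b^2/\|Av\|\}$. Choose $h\in(h_0/2,h_0]$ such that $\sqrt n\,h\|v\|_\infty/b$ is a power of two, possibly with negative exponent. Rounding the coordinates of $\sqrt n\,hv/b$ toward zero gives $p\in T$ with $\|p-hv\|\le b$.

Now $x_E+p-x=hv+g$ with $\|g\|\le2b\le s$, and $c-x_E-p=(l-h)v-g-(x-y)$. We apply the inequality $\|av+z\|\le a+\langle v,z\rangle+\|z\|^2/(2a)$, $a>0$, to both vectors. This yields
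$$S\le l-\frac{\|Av\|}4+\frac{2b^2}h+\frac{4s^2}l\le l+\frac{6s^2}l\le l+\frac{12s^2}R,$$
because $2b^2/h\le\max\{8b^2/l,\|Av\|/4\}$. Since $K_0^2/2>12+2r$, (6) follows from (5). □

### 4.2 Formulation of the Algorithm

A *cube of scale $s$* is a closed cube of diameter $s/2$ that meets $D$. By (A1), there is $\kappa\in(0,1)$ such that $D\cap B(x,s/2)$ contains a ball of radius $\kappa s$ for all $x\in D$ and $s\le1$. Below, $\alpha$ is always the least value observed so far at a feasible point.

**Procedure LB** (for a cube $Q$ of scale $s$)

**Step 0.** Choose $x_Q\in Q\cap D$. Set $U:=U^0:=D\cap B(x_Q,s/2)$ and $\lambda:=+\infty$.

**Step 1.** If $U$ contains no ball of radius $\kappa s^2$, return $\lambda(Q):=\lambda-s^2$. Otherwise, compute $y$, $A$ and $b$.

**Step 2.** If $b\le\varepsilon$, evaluate $f$ at one point of each $\varepsilon$-cell of $U$, and return $\lambda(Q):=\lambda-s^2$.

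**Step 3.** Choose $w\in W$ maximizing $\lambda_w$. Set $\lambda\leftarrow\min\{\lambda,\lambda_w\}$ and $U\leftarrow\{x\in U:\langle w,A^{-1}(x-y)\rangle\le1/2\}$. Go to step 1.

Step 3 removes a fixed fraction of the inscribed ellipsoid. Hence $\ln\operatorname{vol}U$ decreases by at least $C_n^{-1}$ each time, and the procedure is finite.

**Algorithm SA**

**Step 0.** Evaluate $f(0)$. Form a list of grid cubes of scale 1 covering $D$, and apply LB to each.

**Step 1.** Select a cube $Q$ in the list with least $\lambda(Q)$. If $\lambda(Q)\ge\alpha-\varepsilon$, stop and return the best feasible point.

**Step 2.** Replace $Q$ by those of its $2^n$ half-size subcubes that meet $D$. Apply LB to each of them, and go to step 1.

**Lemma 4.3** *Algorithm SA stops with $\alpha\le f^*+\varepsilon$. It processes only scales $s>\varepsilon$, and at most $C\nu_\tau$ cubes of each scale.*

*Proof.* We first show that
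$$f\ge\min\{\lambda(Q),\alpha-\varepsilon\}\quad\text{on }Q\cap D.\tag{7}$$
During LB, $f\ge\lambda$ on $U^0\setminus U$. If LB returns in step 2, then $f\ge\alpha-\varepsilon$ on $U$. Suppose that it returns in step 1, and let $x\in U^0$. The set $x+s(U^0-x)\subset U^0$ contains a ball of radius $\kappa s^2$, so it contains a point outside $U$. That point is within $s^2$ of $x$, whence $f(x)\ge\lambda-s^2$. This proves (7), and hence the correctness of the stopping rule.

If $Q$ is subdivided, then $\lambda(Q)<\alpha-\varepsilon$ is the least bound in the list. So $\lambda(Q)\le f^*$ by (7). In particular, step 3 of LB was executed, which requires $s\ge2b>2\varepsilon$. This gives termination and the bound on the scales.

Moreover, Lemma 4.2 gives $y\in U^0$ with $t(y)<K_0s$. Let $P$ be the polytope of Theorem 3.1. By Lemma 2.1, $Q$ lies within distance $Cs$ of a point of $\pi(V(P))$. At most $C\nu_\tau$ grid cubes of scale $s$ have this property. □

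### 4.3 The Number of Evaluations

The next lemma produces the exponent. It also shows that only a few shapes of $U$ are expensive, which avoids logarithmic losses for $n\ge3$.

**Lemma 4.4** *Let $n\ge3$ and $0<\sigma\le\xi_1\le\dots\le\xi_d\le2\sigma$. Suppose that the mean $\beta$ of the $\xi_i$ is at most $\Lambda$, and put*
$$\Delta:=\theta_n\Lambda-\sum_{i\le d}(\beta-\xi_i)_+.$$
*Then $\Delta\ge0$ and $2\sigma-\xi_d\le C_n\Delta$. Moreover, $(\sigma,\xi_1,\dots,\xi_d)$ lies within $C_n\Delta$ of one of $d$ points that depend only on $n$ and $\Lambda$.*

*Proof.* Let $G:=\sum(\beta-\xi_i)_+$, and let $k<d$ be the number of $\xi_i$ below $\beta$. If $k=0$, then $\Delta=\theta_n\Lambda$ and all coordinates are at most $\Lambda$. The claims hold with the origin as the point.

For $k\ge1$, put $E_1:=\sum_{i\le k}(\xi_i-\sigma)$ and $E_2:=\sum_{k<i\le d}(2\sigma-\xi_i)$. Then
$$G=k(\beta-\sigma)-E_1=(d-k)(2\sigma-\beta)-E_2.$$
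Eliminating $\sigma$, we obtain
$$(2d-k)G=k(d-k)\beta-2(d-k)E_1-kE_2.$$
Hence $\Delta\ge\theta_n(\Lambda-\beta)+(E_1+E_2)/(2d)$. Thus the nonnegative numbers $\Lambda-\beta$, $E_1$ and $E_2$ are at most $C_n\Delta$. It follows that $\sigma=\beta-(G+E_1)/k$ is within $C_n\Delta$ of $(1-\theta_n/k)\Lambda$. Each $\xi_i$ is within $C_n\Delta$ of $\sigma$ if $i\le k$, and of $2\sigma$ if $i>k$. □

**Theorem 4.1** *Algorithm SA certifies an $\varepsilon$-optimal solution of* (LOP) *with at most $C\nu_\tau\ln^3(1/\varepsilon)$ evaluations if $n=2$, and at most $C\nu_\tau\varepsilon^{-\theta_n}$ evaluations if $n\ge3$.*

*Proof.* Write $[a]:=\ln(n/(\kappa a))$, and put $\sigma:=[s]$, $\xi_i:=[a_i]$, $\beta:=[b]$ and $\Lambda:=[\varepsilon]$. Whenever LB evaluates $f$, we have $na_n\ge\kappa s^2$. Hence
$$0<\sigma\le\xi_1\le\dots\le\xi_n\le2\sigma,\qquad\sigma<\Lambda,\qquad\ln\operatorname{vol}U=-\sum_{i\le n}\xi_i+O(1).\tag{8}$$

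If $n=2$, then $M=1$. There are $O(\Lambda)$ scales, $O(\nu_\tau)$ cubes per scale and $O(\Lambda)$ executions of step 3 per cube. Each execution costs $O(\Lambda)$ evaluations, and step 2 costs $O(1)$. This gives the first bound.

Let $n\ge3$. In step 3 we have $\beta<\Lambda$, so Lemma 4.4 applies. Since $\ln(a_d/a_n)\le2\sigma-\xi_d$, Lemma 4.2 bounds the cost of this step by $C(1+\Delta)e^{-\Delta}\varepsilon^{-\theta_n}$.

We count the executions with $\Delta<j$, for an integer $j\ge1$. By Lemma 4.4 and (8), each of $\sigma$ and $\ln\operatorname{vol}U$ lies in a union of $d$ fixed intervals of length $O(j)$. So these executions occur at $O(j)$ scales, and $O(j)$ times per cube. Their number is $O(j^2\nu_\tau)$, and the total cost of step 3 is at most
$$C\nu_\tau\varepsilon^{-\theta_n}\sum_{j\ge1}j^3e^{-j}.$$

In step 2 we have $\beta\ge\Lambda$ and $a_n\le\varepsilon$, so the cost is at most $C\exp\sum_{i\le d}(\Lambda-\xi_i)_+$. Replace each $\xi_i$, $i\le d$, by $\min\{\xi_i,\zeta\}$, choosing $\zeta\ge\Lambda$ so that their mean becomes $\Lambda$. The sum is unchanged, and Lemma 4.4 applies to the new numbers. The cost is therefore at most $Ce^{-\Delta}\varepsilon^{-\theta_n}$. These evaluations occur at most once per cube, so $\Delta<j$ occurs $O(j\nu_\tau)$ times. Summation over $j$ gives the same bound. □

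### 4.4 Optimality of the Exponent

In this subsection, $D$ is a polytope and $\varepsilon$ is sufficiently small. We construct functions in which both the minimizer and the useful cuts are hard to find.

After a rotation and a change of scale, the point of $\operatorname{bd}D$ nearest to the origin is the unit vector $e_n$. Then $B(0,1)\subset D\subset\{x:x_n\le1\}$, and $e_n$ lies in the relative interior of a facet. Fix $1\le k\le d$ and $\varepsilon\le s\le\sqrt\varepsilon$, and put
$$\Gamma:=e_n+[-s,s]^k\times\{0\}\subset D,\qquad g:=\operatorname{dist}(\cdot,\Gamma),\qquad\gamma:=1/(4\sqrt n).$$

Choose $x^*$ uniformly in $\Gamma$. For each of the vectors $-e_n$ and $(\pm e_j-e_n)/\sqrt2$, $k<j<n$, choose $\omega_i$ uniformly among the unit vectors of $\{0\}\times\mathbb R^{n-k}$ within distance $\gamma$ of it. All choices are independent. We consider two kinds of pairs $(a,v)$, where $1\le j\le k$:

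- the *fixed pairs* $(e_n\pm se_j,\ (\pm e_j-e_n)/\sqrt2)$, with matching signs;
- the *random pairs* $(x^*,\ \omega_i\pm4ns\,e_j)$.

For each pair, let
$$\eta:=-2\langle a,v\rangle/\|v\|^2,\qquad c:=a+\eta v,\qquad\phi(x):=\|c-a\|-\|c-x\|.$$
Then $\eta\ge1$ for small $s$, $\|c\|=\|a\|$, and
$$\phi(x)\le\langle v/\|v\|,x-a\rangle.\tag{9}$$
With $h:=8ns^2$ and $H:=\varepsilon^2/s^2$, we define the 1-Lipschitz functions
$$f_0:=\max\{g,\ 2\varepsilon,\ \min\{g+h,H\}\},\qquad f:=\min\Big\{\|\cdot-x^*\|,\ \max\{f_0,\max_{\text{random pairs}}\phi\}\Big\}.$$
The function $f_0$ is not random. We have $f\ge g$ and $f^*=f(x^*)=0$.

**Lemma 4.5** *For every outcome, there is $F$ with $|F|\le C$ and $P(F)\subset B(0,r)$. Hence $\nu_\tau\le C$.*

*Proof.* We say that $c$ *covers* $x\in D$ if $\ell(\hat x,c,0)\ge0$. By (9), the function $\phi$ of a fixed pair is nonpositive on $\Gamma$, so $\phi\le g\le f$. For a random pair, $\phi\le\|\cdot-x^*\|$, so again $\phi\le f$. Thus $f(c)\ge\|c-a\|$ for every pair.

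On $B(0,r/2)$, lifting increases squared distances by a factor of at most 2. Since $\hat c-\hat a=(\eta v,0)$, (1) gives
$$2\ell(\hat x,c,0)\ge2\eta\langle v,x-a\rangle-2\|x-a\|^2.$$
So $c$ covers $x$ whenever $\langle v,x-a\rangle\ge\|x-a\|^2$.

Let $x\in D$ and $z:=x-x^*=(z',z'')\in\mathbb R^k\times\mathbb R^{n-k}$. Suppose that $\|z\|\le\delta:=1/(12n)$, and put $\zeta:=\|z'\|_\infty$. Since $z_n\le0$,
$$\max_i\langle\omega_i,z\rangle\ge(1/\sqrt{2n}-\gamma)\|z''\|\ge\gamma\|z''\|.$$
If no random pair covers $x$, then $\|z\|^2>4ns\zeta+\gamma\|z''\|$. As $\delta\le\gamma/2$, we obtain $\|z'\|^2>4ns\zeta+\gamma\|z''\|/2$. This implies $\zeta>4s$ and $\|z''\|\le\|z'\|$. The fixed pair with $\pm z_j=\zeta$ then covers $x$, because
$$\langle v,x-a\rangle\ge(\zeta-2s)/\sqrt2\ge\zeta/3\ge4n\zeta^2\ge\|x-a\|^2.$$

On the rest of $D$, we have $f\ge g\ge\delta/2$. A $\delta/4$-net of that set therefore covers it. Let $F$ consist of this net, of bounded size, and the points $c$ of all pairs.

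Every $c\in F$ has $\hat c_{n+1}>0$. Hence a cut covering $x$ is violated by every point vertically above $\hat x$. This shows that $P(F)\subset B(0,r)$. Since $P(F)$ has boundedly many vertices, Theorem 3.1 bounds $\nu_\tau$. □

**Theorem 4.2** *Let $n\ge3$, let $D$ be a polytope, and let $\varepsilon$ be sufficiently small. For every randomized algorithm using at most $C^{-1}\varepsilon^{-\theta_n}$ evaluations, there is a 1-Lipschitz function on which it returns an $\varepsilon$-optimal point with probability at most $1/2$. This function has a $0$-terminal polytope $P(F)$ with $|F|\le C$, and so $\nu_\tau\le C$.*

*Proof.* Let $k$ attain the maximum defining $\theta_n$, and take $s:=\varepsilon^{d/(2d-k)}$. Then $1\le k<d$, $h\le H/2$ for small $\varepsilon$, and
$$(\varepsilon/s)^k=(s^2/\varepsilon)^{d-k}=\varepsilon^{\theta_n}.$$
Fix $x\in X$, write $g=g(x)$, and let $\bar x$ be the point of $\Gamma$ nearest to $x$. If $f(x)\ne f_0(x)$, one of two events occurs.

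The first is $\|x-x^*\|<f_0(x)$. By the convexity of $\Gamma$, it implies
$$\|\bar x-x^*\|^2\le f_0(x)^2-g^2\le\max\{4\varepsilon^2,2hH\}\le C\varepsilon^2.$$
Its probability is therefore at most $C(\varepsilon/s)^k$.

The second is $\phi(x)>f_0(x)$ for a random pair. Put $\bar v:=v/\|v\|$. By (9),
$$f_0(x)<\langle\bar v,x-\bar x\rangle+h\le g+h.$$
The definition of $f_0$ forces $H<g+h$, so $g>H/2$. Since also $f_0(x)\ge g$, we obtain
$$\|\bar v-(x-\bar x)/g\|^2\le2h/g\le Cs^4/\varepsilon^2.$$
Moreover, $\|\bar v-\omega_i\|\le8ns\le8ns^2/\varepsilon$. Thus some $\omega_i$ lies within $Cs^2/\varepsilon$ of a prescribed vector. This has probability at most $C(s^2/\varepsilon)^{d-k}$.

Hence $\Pr[f(x)\ne f_0(x)]\le C\varepsilon^{\theta_n}$ for each $x$. Now fix the random choices of an algorithm with at most $N$ evaluations, and run it on $f_0$. With probability at least $1-C(N+1)\varepsilon^{\theta_n}$, the functions $f$ and $f_0$ agree at all its evaluation points and at its output. In that event the run on $f$ is identical, and the output has value at least $2\varepsilon$. Averaging over the choices of the algorithm gives the required function, and Lemma 4.5 gives its polytope. □

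**Remark 4.1** For any $n\ge2$, take $k=d$ and $s=\sqrt\varepsilon$. Then $f\le C\varepsilon$ on $\Gamma-[0,\varepsilon]e_n$. So $I_\varepsilon\ge C^{-1}\varepsilon^{-(n-1)/2}$, while $\nu_\tau\le C$. Since $\theta_n\le(3-2\sqrt2)(n-1)$, Theorem 4.1 improves the bound $O(I_\varepsilon)$ by a power of $1/\varepsilon$ on these functions. Alternating SA with the algorithm of Bachoc, Cesari and Gerchinovitz (2021) attains the smaller of the two bounds for every $f$.

## 5 Conclusions

We have shown that a packing number of caps determines the size of the smallest terminal polytope, up to factors depending only on the dimension. On a polygon, packing numbers also determine the least number of cuts and the length of the shortest certificate, with no margin in the Lipschitz constant. On a polytope of dimension $n\ge3$, the best possible worst-case ratio of evaluations to $\nu_\tau$ has the exact order $\varepsilon^{-\theta_n}$.

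Algorithm SA uses its own stopping rule, and its bound is relative to $\nu_\tau$, not to $N_\varepsilon$. We have not determined the best power of the logarithm for $n=2$. For $n\ge3$, Theorem 3.2 locates $N_\varepsilon$ only between two powers of $\mu_\varepsilon$.
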